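\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Zoom}{\texttt{Zoom}}
\newcommand{\Play}{\texttt{Play}}
\newcommand{\Relayer}{\texttt{Relayer}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Bilinear Maximization in Subquadratic Time per Round:\\
Implementing LinUCB on Arbitrary Ellipsoids}
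\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an ellipsoidal action set in $\R^d$, an optimistic linear bandit algorithm maximizes $x^\top\theta$ over a pair of ellipsoids in each of its $T$ rounds. Zhang, Hadiji and Combes do this with $\tilde O(d^3)$ operations per round when the action set is centered, and updating the design matrix alone takes $d^2$. We give a deterministic online algorithm that, for any fixed ellipsoid, centered or not, solves all $T$ problems to accuracy $\eps$ with $(T+d)\,d^{\omega-1+o(1)}$ arithmetic operations. Here $\omega$ is the matrix multiplication exponent, and $1/\eps$ and the conditioning may be as large as $\exp(d^{o(1)})$. With the current bound on $\omega$, the amortized cost is $O(d^{1.26})$ per round. We also show that $d$ rounds are as hard as multiplying two $0/1$ matrices, and that subquadratic time for moving action sets would give a subcubic algorithm for online matrix-vector multiplication.
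\end{abstract}

\section{Introduction}

\subsection{Optimistic Algorithms for Linear Bandits}

In a linear bandit, the learner picks an action $x_t\in\cX\subset\R^d$ in round $t$ and receives $y_t=x_t^\top\zeta+z_t$, with $\zeta$ unknown and $z_t$ subgaussian noise. LinUCB, also called OFUL \cite{DHK,APS}, summarizes the past by
\begin{equation}\label{eq:update}
V_t=V_{t-1}+w_t\,x_tx_t^\top,\qquad s_t=s_{t-1}+y_t\,x_t ,
\end{equation}
where $V_0\succ0$. The usual weights are $w_t=1$; other values $w_t\ge0$ account for weighted least squares or repeated actions. Given a radius $\beta_t$, the confidence ellipsoid is
\[
\Theta_t=\{\theta\in\R^d:\ \|\theta-V_{t-1}^{-1}s_{t-1}\|_{V_{t-1}}\le\beta_t\},
\]
where $\|v\|_M^2=v^\top Mv$. The action $x_t$ is obtained from the non-convex problem
\begin{equation}\tag{$P_B$}
\text{maximize } x^\top\theta\ \text{ subject to }(x,\theta)\in\cX\times\Theta_t .
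\end{equation}
High accuracy matters: Zhang, Hadiji and Combes \cite[Proposition 1]{ZHC} show that a fixed approximation ratio can lead to linear regret.

\subsection{Sequential Bilinear Maximization}

We take $\cX=\{x:\|x-a\|_A\le1\}$ with any $A\succ0$ and any center $a$. Implementing LinUCB on $\cX$ is the following online problem.
\begin{quote}
\textbf{Problem $P_S$.} The input is $A,a,V_0,s_0$ and $\eps>0$. In round $t=1,\dots,T$, read $\beta_t$ and output all coordinates of a pair $(x_t,\theta_t)\in\cX\times\Theta_t$ such that $x_t^\top\theta_t$ is within $\eps$ of the optimum of $P_B$. Then read $w_t\ge0$ and $y_t\in\R$, which define $V_t$ and $s_t$ through \eqref{eq:update}.
\end{quote}
The numbers $\beta_t,w_t,y_t$ may depend arbitrarily on earlier outputs.

The main theorem of \cite{ZHC} states that, for $a=0$, the \texttt{MaxNorm} algorithm solves one round to accuracy $\eps$. It uses $\tilde O(d^3)$ operations, hence $\tilde O(Td^3)$ for $P_S$. Any method that writes down $V_t$, or multiplies a dense $d\times d$ matrix by a vector, in each round needs $\Omega(Td^2)$ operations. We show that $P_S$ can be solved polynomially faster than that.

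\subsection{Our Contributions}

\begin{enumerate}[leftmargin=*]
\item We give a deterministic algorithm, \Zoom, that solves $P_S$ on any ellipsoid with
\[
(T+d)\,d^{\,\omega-1+1/h}\,(\log K)^{O(h)}
\]
operations (Theorem~\ref{thm:main}). Here $h$ is a free integer parameter, and $K$ bounds $1/\eps$ and the scale of the data. When $\log K=d^{o(1)}$, a suitable $h$ gives $(T+d)\,d^{\omega-1+o(1)}$. So $d$ adaptive rounds cost about as much as one matrix product. Since any $\omega>9/4$ is allowed \cite{OAI,Pass}, the cost is $O(d^{1.26})$ per round for $T\ge d$. Strassen's algorithm already gives $O(d^{1.81})$.

\item We show that the exponent $\omega-1$ in this bound cannot be lowered without multiplying $0/1$ matrices with an exponent below $\omega$, even if $\cX$ is the unit ball (Proposition~\ref{prop:mm}).

\item We show that if the center of $\cX$ may change between rounds, the problem contains online vector-matrix-vector multiplication, which is conjectured to need $d^{2-o(1)}$ time per round (Proposition~\ref{prop:omv}).
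\end{enumerate}
Our bounds are amortized and count exact arithmetic operations. The constants are large, and we make no claim about finite precision or practical speed.

\subsection{Related Work}

\textbf{Solving one round}\quad
For $a=0$, $P_B$ is a trust-region subproblem, whose optimality conditions and secular equation are classical \cite{Gay,MS}. For two arbitrary ellipsoids, Burer and Anstreicher \cite{BA} obtain a polynomial-time algorithm by bisection over trust-region subproblems, using a separation oracle first suggested by Nemirovski. Our base case, Proposition~\ref{prop:single}, combines their method with the bisection of \texttt{MaxNorm} and is not new. Neither \cite{ZHC} nor \cite{BA} shares work between rounds. Fast rank-one updating of an eigendecomposition \cite{GE} does share work, and leads to about $d^2$ operations per round. We know of no earlier subquadratic bound for $P_S$, even on the unit ball.

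\medskip\noindent\textbf{Cheaper variants of LinUCB}\quad
Rarely switching OFUL \cite{APS} solves $P_B$ in only $O(d\log T)$ rounds, and sketched OFUL \cite{KCC} replaces $V_t$ by a low-rank surrogate at a price in regret. Both change the decision rule. \Zoom{} returns an $\eps$-optimal pair for the true confidence ellipsoid in every round.

\medskip\noindent\textbf{Dynamic linear algebra}\quad
A matrix inverse can be maintained in time about $d^{\omega-1}$ per update when the positions of future updates are known in advance \cite{SM,BNS}. We borrow the recursive batching of those algorithms. In $P_S$ no look-ahead is given, and the main work is to construct one. Adil and Saranurak \cite{AS} maintain an extreme eigenvector under monotone rank-one updates, but for oblivious updates and with polynomial dependence on $1/\eps$.

We use several other known ideas. Krylov subspaces are used for trust-region problems in \cite{GLRT} and for low-rank updates of matrix functions in \cite{BKS,BCKS}. Inverses of band matrices decay exponentially, by polynomial approximation \cite{DMS}. Repeated square roots bring a matrix close to the identity \cite{KL}. Krylov matrices can be computed by repeated squaring \cite{KG}.

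\medskip
Section~\ref{sec:model} sets up the model and states the lower bounds. Section~\ref{sec:zoom} presents and analyzes \Zoom. Section~\ref{sec:relayer} constructs its main subroutine, and Section~\ref{sec:future} lists open questions. The appendix contains the proofs omitted from Section~\ref{sec:model}.

\medskip\noindent\textbf{Some notation}\quad
Norms without a subscript are Euclidean or spectral. The eigenvalues of a symmetric $n\times n$ matrix are $\lambda_1\le\dots\le\lambda_n$, and $\lambda_k=+\infty$ for $k>n$. The span of the first $q$ coordinate vectors of $\R^n$ is $E_q$, with $E_q=\R^n$ for $q\ge n$. Its orthogonal projector is $\Pi_q$, and $\Pi^\perp=I-\Pi$ for any projector $\Pi$. A matrix $J$ is pentadiagonal if $J_{ij}=0$ whenever $|i-j|>2$.

\section{Model and Complexity}\label{sec:model}

\subsection{Computational Model}

An operation is one of $+,-,\times,/,\sqrt{\cdot}$ or a comparison, on real numbers. We fix any $\omega\in[2,3]$ such that $n\times n$ real matrices can be multiplied with $O(n^\omega)$ operations. We assume that a number $K\ge\max(4,d+1,1/\eps)$ is known such that, for all $t$,
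\begin{equation}\label{eq:K}
K^{-1}A^{-1}\preceq V_t\preceq KA^{-1},\qquad \|a\|_A\le K,\qquad\|s_t\|_A\le K,\qquad K^{-1}\le\beta_t\le K .
\end{equation}
Put $\kappa=2K$ and let $N=O(\log K)$ be the smallest power of two with $2^N\ge\kappa^{24}$. The following parameters are fixed throughout:
\begin{equation}\label{eq:params}
G=2^N,\qquad g=G^{-1/2},\qquad \delta=G^{-10},\qquad \gamma=\kappa^6g\le\kappa^{-6},\qquad m=640N^4 .
\end{equation}
The next lemma collects known tools; see \cite{BH} for fast factorizations and \cite{Sob} for fast deterministic diagonalization. Appendix~\ref{app:proofs} gives a short proof in our model.

\begin{lemma}\label{lem:tools}
(a) With $O(n^\omega\log 2n)$ operations one can compute the Cholesky factor of a positive definite $n\times n$ matrix and its inverse, or apply Gram--Schmidt to a list of $O(n)$ vectors of $\R^n$, skipping those in the span of their predecessors.

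(b) Given a symmetric $n\times n$ matrix $H$ with $\|H\|\le1$ and $\eta\in(0,1/2)$, one can compute an orthogonal $Q$ and a diagonal $D$ with $\|H-QDQ^\top\|\le\eta$ using $O(n^\omega\log^2(n/\eta))$ operations.
\end{lemma}

\subsection{Equivalent Formulation}

Factor $A=C^\top C$ and replace $x,a,s_t,\theta,V_t$ by $Cx,Ca,Cs_t,C^{-\top}\theta,CV_tC^\top$. This preserves $x^\top\theta$, the update \eqref{eq:update} and the form of $\Theta_t$, and it turns $A$ into $I$. We work in these coordinates; \Zoom{} converts its outputs back. For fixed $\theta$, a best action and its value are
\[
x(\theta)=a+\theta/\|\theta\|,\qquad f(\theta)=a^\top\theta+\|\theta\|,
\]
with $x(0)=a$.

An \emph{instance} of dimension $n$ is a triple $\cI=(V,s,a)$, with $V$ positive definite of size $n$ and $s,a\in\R^n$. We write
\[
c=V^{-1}s,\qquad r_\cI(\theta)=\|\theta-c\|_V,\qquad \val(\cI,\beta)=\max\{f(\theta):r_\cI(\theta)\le\beta\}.
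\]
A vector $\theta$ is a \emph{$\nu$-solution} of $\cI$ at radius $\beta$ if $r_\cI(\theta)\le\beta+\nu$ and $f(\theta)\ge\val(\cI,\beta)-\nu$. These notions are invariant under orthogonal changes of basis.

The instance is \emph{bounded} if $n,\|a\|,\|s\|\le K$ and the spectrum of $V$ lies in $[1/\kappa,\kappa]$. In that case $\|c\|\le\kappa^2/2$, every $\theta$ with $r_\cI(\theta)\le K$ has $\|\theta\|\le\kappa^2$, and $f$ is $\kappa$-Lipschitz. Moving $\theta$ towards $c$ until it is feasible then shows that
\begin{equation}\label{eq:lip}
f(\theta)\le\val(\cI,\beta)+\kappa^2\max(r_\cI(\theta)-\beta,\,0)\qquad\text{for all }\theta\text{ and }\beta\ge0 .
\end{equation}

The trust-region optimality conditions \cite{Gay,MS} tell us where to look for an optimum.

\begin{proposition}\label{prop:kkt}
Let $F=\spn(a,s)$. The value $\val(\cI,\beta)$ is attained at some $\theta^\star$ such that either $\theta^\star\in F$, or $(V-zI)\theta^\star\in F$ for a real $z\le\lambda_3(V)$.
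\end{proposition}

\begin{proof}
Write a maximizer as $\theta=u+v$ with $u\in F$ and $v\perp F$, and suppose $v\ne0$. We have $r_\cI(\theta)^2=\theta^\top V\theta-2s^\top\theta+s^\top c$. Both $f(\theta)$ and $s^\top\theta$ depend on $v$ only through $\|v\|$. So we may assume that $v$ minimizes $\theta^\top V\theta$ over the sphere of radius $\|v\|$ in $F^\perp$. Then $V\theta-zv\in F$ for some real $z$, that is, $(V-zI)\theta\in F$. For $v'$ on the same sphere,
\[
0\le(u+v')^\top V(u+v')-\theta^\top V\theta=(v'-v)^\top(V-zI)(v'-v).
\]
Multiples of the vectors $v'-v$ are dense in $F^\perp$, so $V-zI\succeq0$ on $F^\perp$. This space has codimension at most $2$, hence $z\le\lambda_3(V)$.
\end{proof}

If $a,s\in E_q$, the \emph{restriction} $\cI|_q$ is the instance on $E_q$ that keeps $a$, $s$ and the leading principal block of $V$. We say that $E_q$ \emph{captures} $\cI$ if $a,s\in E_q$ and
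\[
\|\Pi_q^\perp v\|\le\delta\|v\|\quad\text{whenever }(V-zI)v\in\spn(a,s)\text{ for some real }z\le\lambda_3(V).
\]

\begin{proposition}\label{prop:transfer}
Let $\cI=(V,s,a)$ and $\cI'$ be bounded instances, $\beta\in[0,K]$ and $\nu\in[0,1]$. Suppose that either
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cI'=(V',s,a)$ with $\|V-V'\|\le3g$, or
\item $\cI'=\cI|_q$ and $E_q$ captures $\cI$.
\end{enumerate}
Then, at radius $\beta$, every $\nu$-solution of $\cI'$ is a $(\nu+\gamma)$-solution of $\cI$.
\end{proposition}

\begin{proof}
Let $c'$ be the center of $\cI'$.

(a) We have $V\preceq(1+3g\kappa)V'$ and $\|c-c'\|\le3g\kappa\|c'\|\le2\kappa^3g$. If $r_{\cI'}(\theta)\le\kappa$, then, as $\kappa\ge8$,
\[
r_\cI(\theta)\le r_{\cI'}(\theta)+3\kappa^2g+2\kappa^{7/2}g\le r_{\cI'}(\theta)+\kappa^4g .
\]
This gives the required bound on $r_\cI$. Exchange the two instances in this inequality and apply \eqref{eq:lip} for $\cI'$ to a maximizer of $\cI$. This gives $\val(\cI,\beta)\le\val(\cI',\beta)+\kappa^6g$.

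(b) The vector $c'$ is the $V$-orthogonal projection of $c$ on $E_q$. Capture with $z=0$ gives $\|c-c'\|_V\le\|\Pi_q^\perp c\|_V\le\kappa^{5/2}\delta$. Hence $r_{\cI'}\le r_\cI\le r_{\cI'}+\gamma$ on $E_q$. The maximizer of Proposition~\ref{prop:kkt} satisfies $\|\Pi_q^\perp\theta^\star\|\le\kappa^2\delta$, so $r_{\cI'}(\Pi_q\theta^\star)\le\beta+\kappa^{5/2}\delta$. By \eqref{eq:lip},
\[
\val(\cI,\beta)\le f(\Pi_q\theta^\star)+\kappa^3\delta\le\val(\cI',\beta)+(\kappa^{9/2}+\kappa^3)\delta\le\val(\cI',\beta)+\gamma.\qedhere
\]
\end{proof}

\subsection{A Single Round}

\begin{proposition}[after \cite{BA,ZHC}]\label{prop:single}
For a bounded instance of dimension $n$ and $\beta\in[0,K]$, one can compute $\theta$ with $r_\cI(\theta)\le\beta$ and $f(\theta)\ge\val(\cI,\beta)-\gamma$ using $n^\omega N^{O(1)}$ operations.
\end{proposition}

\Zoom{} calls this solver only in dimension $N^{O(1)}$.

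\subsection{Lower Bounds}

In both reductions below $n$ is large, $s_0=0$, $w_t=1$, $y_t=0$, and one can take $K=n^{O(1)}$.

\begin{proposition}\label{prop:mm}
The integer product of two matrices in $\{0,1\}^{n\times n}$ can be computed by solving one instance of $P_S$ on the unit ball, with $d=3n$ and $T=n$, plus $O(n^2\log n)$ operations.
\end{proposition}

So a bound $(T+d)\,d^{\alpha}(\log K)^{O(1)}$ for $P_S$, with $\alpha\ge1$, would multiply such matrices in $\tilde O(n^{\alpha+1})$ operations.

\begin{proposition}\label{prop:omv}
Consider the variant of $P_S$ in which the action set of round $t$ is a ball of radius one whose center is revealed in that round. Let $M\in\{0,1\}^{n\times n}$. After one matrix inversion, any $n$ online queries $u_t^\top Mv_t$, with $u_t,v_t\in\{0,1\}^n$, can be answered using one round in dimension $2n$ and $O(n)$ further operations per query.
\end{proposition}

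The online matrix-vector conjecture implies that these queries need $n^{3-o(1)}$ time in total, even after polynomial preprocessing \cite{HKNS}. The conjecture is stated for the word RAM, so for our model this is evidence of hardness rather than a proof.

\section{The \Zoom{} Algorithm for Ellipsoids}\label{sec:zoom}

Each round reveals only three new numbers, so one may hope to predict, before seeing any reward, a subspace of dimension about $k$ that suffices for the next $k$ rounds. By Proposition~\ref{prop:kkt}, the optimum solves a shifted linear system. If $V$ were banded and well conditioned, this solution would decay exponentially along the coordinates, and the support of the actions would grow slowly.

The obstacle is that the shift can be very close to the spectrum. We therefore set aside the lowest eigenvectors and make an $N$-th root of the remaining part banded. This root is always well conditioned. The same construction is then repeated inside the predicted subspace, for shorter and shorter blocks of rounds.

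\subsection{Layered Instances}

\begin{definition}\label{def:layered}
An instance $(V,s,a)$ of dimension $n$ is \emph{$(p,k)$-layered} if $p\ge n$, or if the following holds. We have $k\le p$ and $a,s\in E_p$, and there are $\tau\ge\lambda_k(V)$ and a symmetric pentadiagonal matrix $J$, of size at least $n$ and with spectrum in $[1/2,2]$, such that
\[
V_{ij}=(\tau I+J^N)_{ij}\qquad\text{for all }i,j\le n\text{ with }\max(i,j)>p .
\]
\end{definition}

The property persists when $p$ increases or $k$ decreases. An update \eqref{eq:update} with an action in $E_p$ changes only the leading $p\times p$ block of $V$. By eigenvalue interlacing,
\begin{equation}\label{eq:persist}
\text{after $j<k$ updates with actions in $E_p$, a $(p,k)$-layered instance is $(p,k-j)$-layered.}
\end{equation}

\begin{lemma}[Decay]\label{lem:decay}
Let $\cI$ be $(p,k)$-layered with $p<n$, and let $\tau$ be as in Definition~\ref{def:layered}. For all $q\ge p$, $v\in\C^n$ and $z\in\C$ with $\operatorname{Re}z\le\tau$,
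\[
\|\Pi_{q+m}^\perp v\|\le\delta\|v\|+G\,\|\Pi_q^\perp(V-zI)v\| .
\]
In particular, $E_{p+m}$ captures every $(p,3)$-layered instance.
\end{lemma}

\begin{proof}
We may assume $q+m<n$. Put $\xi=\tau-z$ and factor $x^N+\xi=\prod_{j=1}^N(x-\xi_j)$. Since $\operatorname{Re}\xi\ge0$, each root is zero or has $|\arg\xi_j|\ge\pi/(2N)$. Hence $|x-\xi_j|\ge1/(2N)$ on $[1/2,2]$. The maximum $\mu_j$ of $|x-\xi_j|$ on this interval exceeds the minimum by at most $3/2$, so it is at most $4N$ times the minimum. The quadratic
\[
\phi_j(x)=1-(x-\xi_j)(x-\bar\xi_j)/\mu_j^2
\]
therefore satisfies $\phi_j(\xi_j)=1$ and $0\le\phi_j\le1-1/(16N^2)$ on $[1/2,2]$. So we can write
\[
\prod_{j=1}^N\Big(1-\phi_j(x)^{160N^3}\Big)=(x^N+\xi)\,\chi(x)=1-\psi(x),
\]
where $\chi$ is a polynomial of degree at most $m/2$, and $|\psi|\le Ne^{-10N}\le\delta/(1+G^2)$ on $[1/2,2]$.

Let $M$ be the leading $n\times n$ block of $J^N+\xi I$. It is $\xi I$ plus a symmetric matrix with spectrum in $[1/G,G]$. Thus $\|M^{-1}\|\le G$ and $\|M\|\,\|M^{-1}\|\le1+G^2$.

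Let $b=\Pi_qMv$, padded with zeros. Then $u=\chi(J)b$ is supported on the first $q+m$ coordinates, and $Mu$ consists of the first $n$ coordinates of $b-\psi(J)b$. Therefore
\[
\|M^{-1}b-u\|\le\|M^{-1}\|\,\|\psi(J)\|\,\|M\|\,\|v\|\le\delta\|v\| .
\]
Since $q\ge p$, we have $\Pi_q^\perp M=\Pi_q^\perp(V-zI)$, so $v=M^{-1}b+M^{-1}\Pi_q^\perp(V-zI)v$. Applying $\Pi^\perp_{q+m}$ proves the inequality. The last claim follows by taking $q=p$, and is trivial when $p\ge n$.
\end{proof}

The corner size $p$ grows as rounds are played. The subroutine \Relayer{} changes the basis so that it becomes small again.

\begin{proposition}[\Relayer]\label{prop:relayer}
Let $k\ge3$ and let $\cI=(V,s,a)$ be a bounded $(p,k)$-layered instance of dimension $n$. From $\cI,p,k$ one can compute, with $O(n^\omega N^2)$ operations, a symmetric matrix $V^\circ$ with $\|V^\circ-V\|\le3g$, an integer $n^\circ\le n$, and the first $n^\circ$ columns $u_1,\dots,u_{n^\circ}$ of an orthogonal matrix $\bar U$. With $\bar V=\bar U^\top V^\circ\bar U$ and $\bar\cI=(\bar V,\bar U^\top s,\bar U^\top a)$, they satisfy:
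\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item for all $q\ge\min(n^\circ,k+2)$, we have $\bar U^\top a,\bar U^\top s\in E_q$, and $\bar\cI|_q$ is $(k+2,k)$-layered;
\item if $n^\circ<n$, then $\bar V$ is block diagonal with blocks of sizes $n^\circ$ and $n-n^\circ$, and all eigenvalues of the second block are larger than $\lambda_k(\bar V)$;
\item $u_j\in E_{p+2mi}$ for all $i\ge1$ and $j\le\min(n^\circ,k+i)$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:relayer}. The containment (iii) is exact, and this is what allows recursion. Actions computed in the new basis are fed back into $V$. By (iii) they preserve Definition~\ref{def:layered} exactly at all outer levels, so approximation errors are not amplified from round to round.

\subsection{The \Zoom{} Algorithm}

Fix an integer $1\le h\le d$ and let $B=\lceil d^{1/h}\rceil$. For $0\le\ell\le h$ put
\[
k_\ell=B^\ell+2,\qquad \rho_\ell=m\,(4mB)^\ell,\qquad n_\ell=k_\ell+2+\rho_\ell+m\le3\rho_\ell .
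\]
A call to \Play{} at level $\ell$ handles $B^\ell$ consecutive rounds. The matrices $O_x$ and $O_\theta$ have $d$ rows and map its local coordinates to the original ones.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Fn}{Procedure}{}{}
\KwIn{$A,a,V_0,s_0$, the bound $K$, the depth $h$}
Factor $A=C^\top C$ and set $(V,s,a)\leftarrow(CV_0C^\top,Cs_0,Ca)$\;
Until round $T$ is played, call $\Play(h,(V,s,a),d,C^{-1},C^\top)$ and add its result to $(V,s)$\;
\BlankLine
\Fn{$\Play(\ell,\ \cI=(V,s,a),\ p,\ O_x,\ O_\theta)$}{
\eIf{$\ell=0$}{
Read $\beta_t$ and find a $\gamma$-solution $\theta$ of $\cI|_{p+m}$ at radius $\beta_t-\kappa\gamma$ (Proposition~\ref{prop:single})\;
Set $x=x(\theta)$ and output $(x_t,\theta_t)=(O_xx,\ O_\theta\theta)$; halt if $t=T$\;
Read $w_t,y_t$ and \Return $(w_txx^\top,\ y_tx)$\;
}{
\For{$b=1,\dots,B$}{
Apply \Relayer{} to $(\cI,p,k_{\ell-1})$\;
Set $n'=\min(n^\circ,n_{\ell-1})$, $U=(u_1,\dots,u_{n'})$ and $\cI'=(U^\top V^\circ U,\,U^\top s,\,U^\top a)$\;
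$(\Delta V,\Delta s)\leftarrow\Play(\ell-1,\ \cI',\ k_{\ell-1}+2,\ O_xU,\ O_\theta U)$\;
$V\leftarrow V+U\,\Delta V\,U^\top$,\quad $s\leftarrow s+U\Delta s$,\quad $p\leftarrow p+4m\rho_{\ell-1}$\;
}
\Return the total increments of $V$ and $s$\;
}
}
\caption{The \Zoom{} Algorithm (arguments are passed by value)}
\end{algorithm}

\subsection{Correctness and Running Time}

\begin{theorem}[Main result]\label{thm:main}
Under \eqref{eq:K}, for every integer $1\le h\le d$, \Zoom{} solves $P_S$. That is, in every round $(x_t,\theta_t)\in\cX\times\Theta_t$ and
\[
x_t^\top\theta_t\ge\max_{(x,\theta)\in\cX\times\Theta_t}x^\top\theta-\eps .
\]
Including preprocessing, it uses $(T+d)\,d^{\,\omega-1+1/h}(\log K)^{O(h)}$ operations.
\end{theorem}

\begin{proof}
There are five steps. During a call, the \emph{local pair} of a round is the pair $(x,\theta)$ found at level $0$, mapped to the coordinates of the call by the intermediate matrices $U$. The \emph{current instance} of the call is its input instance, updated by \eqref{eq:update} with all its local actions so far. It need not be stored in the middle of a block.

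\step{Step 1: Supports.}
We claim that if a call at level $\ell$ receives a $(p,k_\ell)$-layered instance, then the same holds for all its recursive calls, with their own parameters, and all its local pairs lie in $E_{p+\rho_\ell}$. The hypothesis holds at the root, where $p=d$. Boundedness, which \Relayer{} also requires, depends only on the earlier part of the execution and is checked in Step 2.

The claim is clear for $\ell=0$. Let $\ell\ge1$ and $k=k_{\ell-1}$, and suppose that a block starts with a $(p,k)$-layered instance, for the current value of $p$. By (i), $\cI'$ is $(k+2,k)$-layered. By induction, the local pairs of the recursive call lie in $E_{k+2+\rho_{\ell-1}}$. By (iii) with $i=\rho_{\ell-1}+2\le2\rho_{\ell-1}$, their images under $U$ lie in $E_{p+4m\rho_{\ell-1}}$.

By \eqref{eq:persist}, after $b<B$ blocks the instance is $(p,k_\ell-bB^{\ell-1})$-layered for the updated $p$. Since $k_\ell-bB^{\ell-1}\ge k$, the next block also starts with a $(p,k)$-layered instance. In total $p$ grows by $4mB\rho_{\ell-1}=\rho_\ell$, which proves the claim.

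\step{Step 2: Boundedness.}
For a given call, let $Z$ be the product of the matrices $U$ on the path from the root. Its columns are orthonormal. By (i), the range of each $U$ contains the vectors $a$ and $s$ from which it was built. So $Z$ maps the vectors $a$ and $s$ of the current instance to the true ones. It follows that $x=x(\theta)$ holds for the local pair at every level, and that $x_t\in\cX$.

Updates are carried between levels exactly, and each level introduces one fixed perturbation $V^\circ-V$. In round $t$, the matrix of the current instance is therefore within $3hg\le1/\kappa$ of $Z^\top V_{t-1}Z$. By \eqref{eq:K}, the current instance is bounded. The same argument applies when the last factor $U$ is replaced by $\bar U$.

\step{Step 3: Accuracy at each level.}
We claim that in every round of a call at level $\ell$, the local $\theta$ is a $2(\ell+1)\gamma$-solution of the current instance at radius $\beta_t-\kappa\gamma>0$. For $\ell=0$ the instance is $(p,3)$-layered, so this follows from Lemma~\ref{lem:decay} and Proposition~\ref{prop:transfer}(b).

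Let $\ell\ge1$ and $k=k_{\ell-1}$. Consider a round preceded by $j$ rounds of the same block, so that $j\le B^{\ell-1}-1=k-3$. Let $\bar\cI_j$, with matrix $\bar V_j$, be $\bar\cI$ updated with the $j$ local actions of the recursive call, padded with zeros. The current instance of the recursive call is exactly $\bar\cI_j|_{n'}$. We check that $E_{n'}$ captures $\bar\cI_j$.
\begin{itemize}[itemsep=0pt]
\item Suppose $n'=n_{\ell-1}$. By (i), Step 1 and \eqref{eq:persist}, $\bar\cI_j$ is $(k+2+\rho_{\ell-1},3)$-layered, and Lemma~\ref{lem:decay} applies.
\item Suppose $n'=n^\circ$. The case $n^\circ=n$ is trivial. Otherwise the updates do not touch the second block in (ii), and $\lambda_3(\bar V_j)\le\lambda_k(\bar V)$ by interlacing. So $(\bar V_j-zI)v\in E_{n'}$ with $z\le\lambda_3(\bar V_j)$ forces $v\in E_{n'}$.
\end{itemize}
By induction and Proposition~\ref{prop:transfer}(b), the recursive call provides a $(2\ell+1)\gamma$-solution of $\bar\cI_j$. After the change of basis $\bar U$, this instance differs from the current instance at level $\ell$ only by $V^\circ-V$. Proposition~\ref{prop:transfer}(a) proves the claim.

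\step{Step 4: Feasibility and optimality.}
At the root the current instance $\cI$ is the true one, and $2(h+1)\gamma\le\kappa\gamma$. Thus $r_\cI(\theta)\le\beta_t$, which means $\theta_t\in\Theta_t$. By \eqref{eq:lip} and \eqref{eq:params},
\[
x_t^\top\theta_t=f(\theta)\ge\val(\cI,\beta_t-\kappa\gamma)-\kappa\gamma\ge\val(\cI,\beta_t)-(\kappa^3+\kappa)\gamma\ge\val(\cI,\beta_t)-\eps .
\]

\step{Step 5: Number of operations.}
A call at level $\ell$ has dimension $n\le\min(d,n_\ell)$; at the root this holds because $d\le B^h$. A call at level $0$ costs $dN^{O(1)}$, including its output. For $\ell\ge1$, each block costs $O(n^\omega N^2)$ for \Relayer{} and the local products, and $O(dn^{\omega-1})$ for $O_xU$ and $O_\theta U$. Both terms are $O(d^{\omega-1}n_\ell N^2)$. A root call contains $B^{h-\ell}$ calls at level $\ell$, so it costs
\[
B^hdN^{O(1)}+\sum_{\ell=1}^hB^{h-\ell+1}\,O\big(d^{\omega-1}m(4mB)^\ell N^2\big)=B^{h+1}d^{\omega-1}N^{O(h)} .
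\]
There are $\lceil T/B^h\rceil$ root calls, and $B\le2d^{1/h}$, so $B^h\le2^hd$. The initial change of variables costs $O(d^\omega N)$. Summing gives the stated bound.
\end{proof}

\begin{remark}[Computational complexity]
If $\log K=d^{o(1)}$, the choice $h=\lceil(\log d/\log\log K)^{1/2}\rceil$ gives $(T+d)\,d^{\omega-1+o(1)}$ operations. The setting of \cite[Theorem 1]{ZHC}, with $\Theta=\{\theta:\|\theta-c\|_W\le1\}$, is the case $T=1$, $a=0$, $V_0=W$, $s_0=Wc$, $\beta_1=1$.
\end{remark}

\begin{remark}[Use in linear bandits]
For OFUL with $V_0=I$, $s_0=0$ and $w_t=1$, one can take $K$ polynomial in $d$, $T$, $1/\eps$, $\|a\|$, $\|A\|$, $\|A^{-1}\|$ and bounds on $|y_t|$, $\beta_t$ and $1/\beta_t$. If $\zeta\in\Theta_t$, the regret of round $t$ is at most $x_t^\top(\theta_t-\zeta)+\eps\le2\beta_t\|x_t\|_{V_{t-1}^{-1}}+\eps$. With $\eps=1/T$, the $\tilde O(d\sqrt T)$ bound of \cite{APS} thus grows by at most $1$.

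Radii based on $\det V_t$ require the widths $\|x_t\|_{V_{t-1}^{-1}}$. To obtain them, insert before round $t$ a round with radius $1/K$ and $w=y=0$, and let $\theta'$ be its output. Then $x_t^\top(\theta_t-\theta')$ differs from $\beta_t\|x_t\|_{V_{t-1}^{-1}}$ by at most $\eps+\|x_t\|_{V_{t-1}^{-1}}/K$.
\end{remark}

\section{The \Relayer{} Algorithm}\label{sec:relayer}

\begin{proof}[Proof of Proposition~\ref{prop:relayer}]
If $n\le k+2$, take $V^\circ=V$, $\bar U=I$ and $n^\circ=n$. Then (i) and (ii) are trivial, and (iii) holds because $p\ge\min(k,n)\ge n-2$.

Now let $n>k+2$. Let $\tau$ be as in Definition~\ref{def:layered}; it is used only in the analysis. If $p\ge n$, set $\tau=\lambda_k(V)$. The inequality of Lemma~\ref{lem:decay} is then trivially true, since $\Pi_q^\perp=0$ for $q\ge p$. We repeatedly use $n\le\kappa\le G^{1/24}$ and $N\ge128$.

\step{Step 1: Setting aside the lowest eigenvectors.}
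By Lemma~\ref{lem:tools}, compute $Q$ and $D$ with $\|V-QDQ^\top\|\le\delta$ and $D_{11}\le\dots\le D_{nn}$. Let $\Pi_-$ be the projector on the first $k$ columns of $Q$. If $v$ is the $i$-th column with $i\le k$, then $z=D_{ii}-\delta\le\lambda_k(V)\le\tau$ and $\|(V-zI)v\|\le2\delta$. Lemma~\ref{lem:decay} gives $\|\Pi_{p+m}^\perp v\|\le3G\delta$. Hence
\begin{equation}\label{eq:low}
\|\Pi_{p+m}^\perp\Pi_-\|\le3\sqrt k\,G\delta\le G^2\delta .
\end{equation}
Let $Y\subset E_{p+m}$ be the range of $\Pi_{p+m}\Pi_-$, with projector $\Pi_Y$. By \eqref{eq:low}, $\dim Y=k$. Since the two projectors have equal rank,
\begin{equation}\label{eq:angle}
\|\Pi_Y-\Pi_-\|=\|\Pi_Y^\perp\Pi_-\|\le G^2\delta .
\end{equation}

\step{Step 2: Opening a gap and taking a root.}
Put
\[
\tilde V=QDQ^\top-2g\Pi_-,\qquad \tau'=D_{kk}-g\le\tau,\qquad M=\tilde V-\tau'I .
\]
The eigenvalues of $M$ lie in $[-G^{1/2},-g]$ on the range of $\Pi_-$, and in $[g,G^{1/2}]$ on its orthogonal complement. By \eqref{eq:low},
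\begin{equation}\label{eq:tail}
\|\Pi_q^\perp(V-\tilde V)\|\le\delta+2gG^2\delta\le G^2\delta\qquad\text{for }q\ge p+m .
\end{equation}
Let $R$ be obtained from $M$ by replacing each negative eigenvalue by $0$ and each positive eigenvalue by its $N$-th root. As $N$ is a power of two, this needs only square roots. The matrix $R^*=\Pi_-+R$ has spectrum in $[2^{-1/2},2^{1/2}]$, and
\begin{equation}\label{eq:Vtilde}
\tilde V=\tau'I+(R^*)^N+\Pi_-(M-I)\Pi_- .
\end{equation}

\step{Step 3: The new root is almost banded in the old basis.}
We show that
\begin{equation}\label{eq:band}
\|\Pi_{q+2m}^\perp Rb\|\le G^5\delta\qquad\text{for all }q\ge p+m\text{ and all unit }b\in E_q .
\end{equation}
For real $\mu\ne0$, Cauchy's formula on the right half-plane gives, with the principal branch,
\[
\frac1{2\pi}\int_\R\frac{(\ii y)^{1/N-1}}{\mu-\ii y}\,dy=
\begin{cases}\mu^{1/N-1}&\text{if }\mu>0,\\0&\text{if }\mu<0.\end{cases}
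\]
Hence $Rb=Mv$, where
\[
v=\frac1{2\pi}\int_\R(\ii y)^{1/N-1}v_y\,dy,\qquad v_y=(M-\ii yI)^{-1}b .
\]
Since $\|v_y\|\le\min(1/g,1/|y|)$,
\[
\frac1{2\pi}\int_\R|y|^{1/N-1}\|v_y\|\,dy\le\frac{N+2}{\pi}\,g^{1/N-1}\le\frac G2 .
\]
For $z=\tau'+\ii y$ we have $(V-zI)v_y=b+(V-\tilde V)v_y$. Lemma~\ref{lem:decay} and \eqref{eq:tail} give $\|\Pi_{q+m}^\perp v_y\|\le2G^3\delta\|v_y\|$. Therefore $\|v\|\le G/2$ and $\|\Pi_{q+m}^\perp v\|\le G^4\delta$.

By Definition~\ref{def:layered}, $V$ maps $E_{q+m}$ into $E_{q+m+2N}\subset E_{q+2m}$. Consequently
\[
\Pi_{q+2m}^\perp Mv=\Pi_{q+2m}^\perp M\,\Pi_{q+m}^\perp v+\Pi_{q+2m}^\perp(\tilde V-V)\,\Pi_{q+m}v .
\]
This has norm at most $G^{9/2}\delta+G^3\delta\le G^5\delta$, which proves \eqref{eq:band}.

\step{Step 4: Making the structure exact.}
Let $\hat R$ be $R$ with the entries $(i,j)$ and $(j,i)$ set to zero whenever $i>\max(j,p+m)+2m$. By \eqref{eq:band}, $\|\hat R-R\|\le nG^5\delta$. Define
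\begin{equation}\label{eq:Vcirc}
R^\circ=\Pi_Y+\Pi_Y^\perp\hat R\,\Pi_Y^\perp,\qquad V^\circ=\tau'I+(R^\circ)^N+\Pi_Y(M-I)\Pi_Y .
\end{equation}
Then $R^\circ$ is symmetric and is the identity on $Y$. Since $Y\subset E_{p+m}$,
\begin{equation}\label{eq:cone}
R^\circ E_q\subset E_{q+2m}\qquad\text{for all }q\ge p+m .
\end{equation}
Using $R=\Pi_-^\perp R\,\Pi_-^\perp$ and \eqref{eq:angle}, we get $\|R^\circ-R^*\|\le5G^2\delta+nG^5\delta\le G^6\delta$. So the spectrum of $R^\circ$ lies in $[1/2,2]$. Comparing \eqref{eq:Vtilde} with \eqref{eq:Vcirc},
\[
\|V^\circ-\tilde V\|\le N2^{N-1}G^6\delta+2(G^{1/2}+1)G^2\delta\le G^8\delta=G^{-2}.
\]
Hence $\|V^\circ-V\|\le G^{-2}+2g+\delta\le3g$. Finally, a unit vector $v\in Y$ has $\|\Pi_-^\perp v\|\le G^2\delta$ by \eqref{eq:angle}, so
\begin{equation}\label{eq:Ylow}
v^\top V^\circ v=\tau'+v^\top Mv\le\tau'-g\|\Pi_-v\|^2+G^{1/2}\|\Pi_-^\perp v\|^2\le\tau' .
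\end{equation}

\step{Step 5: The new basis.}
Let $\cK_j$ be the span of $Y$ and the first $j$ terms of the sequence
\[
a,\ s,\ R^\circ a,\ R^\circ s,\ (R^\circ)^2a,\ (R^\circ)^2s,\ \dots
\]
By the Cayley--Hamilton theorem, $\cK=\cK_{2n}$ contains every $\cK_j$ and is invariant under $R^\circ$. Apply Gram--Schmidt to a basis of $Y$ followed by the first $2n$ terms. This yields an orthonormal basis $u_1,\dots,u_{n^\circ}$ of $\cK$. For the analysis only, complete it to $\bar U$ with orthonormal eigenvectors of $R^\circ$ in $\cK^\perp$.

For $k\le j\le n^\circ$, the span of $u_1,\dots,u_j$ is some $\cK_i$. We have $R^\circ\cK_i\subset\cK_{i+2}$ and $\dim\cK_{i+2}\le j+2$. Also $R^\circ u_j=u_j$ for $j\le k$. So the symmetric matrix $J'=\bar U^\top R^\circ\bar U$ is pentadiagonal, with spectrum in $[1/2,2]$.

By \eqref{eq:Vcirc}, $\bar V$ agrees with $\tau'I+(J')^N$ outside its leading $k\times k$ block. By \eqref{eq:Ylow}, every leading block of $\bar V$ of size at least $k$ has its $k$-th eigenvalue at most $\tau'$. Moreover $a,s\in\cK_2$, whose dimension is at most $\min(n^\circ,k+2)$. This proves (i).

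The space $\cK^\perp$ is invariant under $V^\circ$. On it, $V^\circ=\tau'I+(R^\circ)^N\succ\tau'I$, and $\tau'\ge\lambda_k(\bar V)$. This proves (ii).

If $\cK_{2i+2}=\cK_{2i}$, this space contains $a,s$ and is invariant under $R^\circ$, so it equals $\cK$. Hence $\dim\cK_{2i}\ge\min(n^\circ,k+i)$. By \eqref{eq:cone}, $\cK_{2i}\subset E_{p+m+2m(i-1)}\subset E_{p+2mi}$ for $i\ge1$. This proves (iii).

\step{Step 6: Number of operations.}
The diagonalization costs $O(n^\omega N^2)$. As in \cite{KG}, the first $2n$ terms of the sequence take $O(\log n)$ matrix products: multiplying the first $2^{i+1}$ terms by $(R^\circ)^{2^i}$ gives the next $2^{i+1}$. The remaining work consists of $O(\log N)$ matrix products, two Gram--Schmidt runs and $O(n^2+n\log N)$ further operations. The total is $O(n^\omega N^2)$.
\end{proof}

\section{Future Work}\label{sec:future}

Three questions remain. i) Proposition~\ref{prop:mm} concerns horizons of order $d$. Is a cost of $d^{1+o(1)}$ per round possible for much longer horizons, without assuming $\omega=2$? ii) Can the factor $d^{o(1)}$ be replaced by a fixed power of $\log K$, with a worst-case bound for each round? iii) Our subroutines form high matrix powers and test exact linear dependence. Does the same bound hold with polylogarithmically many bits of precision?

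\begin{thebibliography}{99}
\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{AS} D. Adil and T. Saranurak. Decremental $(1+\epsilon)$-approximate maximum eigenvector: dynamic power method. arXiv:2402.17929, 2024.
\bibitem{BCKS} B. Beckermann, A. Cortinovis, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions II: rational Krylov methods. arXiv:2008.11501, 2020.
\bibitem{BKS} B. Beckermann, D. Kressner and M. Schweitzer. Low-rank updates of matrix functions. arXiv:1707.03045, 2017.
\bibitem{BNS} J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. \emph{FOCS}, 2019.
\bibitem{BH} J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Math. Comp.} 28, 1974.
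\bibitem{BA} S. Burer and K. M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.
\bibitem{DHK} V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 1984.
\bibitem{Gay} D. M. Gay. Computing optimal locally constrained steps. \emph{SIAM J. Sci. Stat. Comput.} 2, 1981.
\bibitem{GLRT} N. I. M. Gould, S. Lucidi, M. Roma and Ph. L. Toint. Solving the trust-region subproblem using the Lanczos method. \emph{SIAM J. Optim.} 9, 1999.
\bibitem{GE} M. Gu and S. C. Eisenstat. A stable and efficient algorithm for the rank-one modification of the symmetric eigenproblem. \emph{SIAM J. Matrix Anal. Appl.} 15, 1994.
\bibitem{HKNS} M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. \emph{STOC}, 2015.
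\bibitem{KG} W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. \emph{Theoret. Comput. Sci.} 36, 1985.
\bibitem{KL} C. Kenney and A. J. Laub. Condition estimates for matrix functions. \emph{SIAM J. Matrix Anal. Appl.} 10, 1989.
\bibitem{KCC} I. Kuzborskij, L. Cella and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. \emph{AISTATS}, 2019.
\bibitem{MS} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.} 4, 1983.
\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{Pass} R. Pass. Matrix multiplication from polynomial packings: a constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.
\bibitem{Rut} H. Rutishauser. Solution of eigenvalue problems with the LR-transformation. \emph{Nat. Bur. Standards Appl. Math. Ser.} 49, 1958.
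\bibitem{SM} P. Sankowski and M. Mucha. Fast dynamic transitive closure with lookahead. \emph{Algorithmica} 56, 2010.
\bibitem{Sob} A. Sobczyk. Deterministic complexity analysis of Hermitian eigenproblems. \emph{ICALP}, 2025.
\bibitem{ZHC} R. Zhang, H. Hadiji and R. Combes. Tractable instances of bilinear maximization: implementing LinUCB on ellipsoids. arXiv:2511.07504, 2025.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:tools}]
(a) For the Cholesky factor and its inverse, recurse on the leading half-size block and on its Schur complement, and combine the results with $O(1)$ matrix products. For Gram--Schmidt on $l$ vectors, process the first half, project the second half on the orthogonal complement of the result, and process it. A single vector is normalized, or skipped if it is zero. The projection costs $O(nl^{\omega-1})$. Both recursions give $O(n^\omega\log2n)$.

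(b) We use the classical monotonicity of the Cholesky LR iteration \cite{Rut}, two steps of which make one QR step. Let $Z=2I+H$. For an integer $t\ge0$, let $Q_t$ be the result of Gram--Schmidt on the columns of $Z^t$, and let $Z_t=Q_t^\top ZQ_t$.

Take Cholesky factorizations $Z_t=R^\top R$ and $RR^\top=S^\top S$, with $R$ and $S$ upper triangular. Then $Z_t^2=(SR)^\top(SR)$, so $W=Z_t(SR)^{-1}$ is orthogonal. From $ZQ_t=Q_tW\,SR$ we get $Q_{t+1}=Q_tW$ and $Z_{t+1}=SR\,Z_t(SR)^{-1}=SS^\top$.

Let $\Phi(X)=\sum_ii\,X_{ii}$. Then $\Phi(R^\top R)-\Phi(RR^\top)=\sum_{i<j}(j-i)R_{ij}^2$, and likewise for $S$. If $R_0$ is the diagonal part of $R$, it follows that
\[
\Phi(Z_t)-\Phi(Z_{t+1})\ge\|R-R_0\|^2 .
\]
Also $0\le\Phi(Z_t)\le3n^2$. Start from the interval $[0,2^l]$ and repeatedly keep the half on which $\Phi(Z_t)$ decreases less. After $l$ halvings we find $t$ with $\Phi(Z_t)-\Phi(Z_{t+1})\le3n^22^{-l}$. Since $\|R_0\|\le\|R\|\le\sqrt3$, we get $\|Z_t-R_0^2\|\le6n2^{-l/2}$. This is at most $\eta$ for some $l=O(\log(n/\eta))$. Return $Q=Q_t$ and $D=R_0^2-2I$. Each of the $O(l)$ evaluations of $Z_t$ costs $O(n^\omega l)$, by repeated squaring and (a).
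\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
We first solve a trust-region subproblem, then bisect on the value.

\step{Step 1: Maximizing a quadratic on the unit ball.}
Let $\varphi(v)=v^\top Hv+2b^\top v$, with $\|H\|,\|b\|,1/\eta\le2^{O(N)}$. We maximize $\varphi$ on $\|v\|\le1$ up to $O(\eta)$. By Lemma~\ref{lem:tools}, after a rotation and a change of $\varphi$ by at most $3\eta$ on the ball, $H$ is diagonal with largest diagonal entry $H_{11}$, and $|b_1|\ge\eta$.

For $\mu\ge\mu_0=\max(0,H_{11}+\eta)$, the vector $v_\mu=(\mu I-H)^{-1}b$ maximizes $\varphi(v)-\mu\|v\|^2$ over $\R^n$. Therefore
\[
\max_{\|v\|\le1}\varphi(v)\le\varphi(v_\mu)+\mu(1-\|v_\mu\|^2).
\]
If $\|v_{\mu_0}\|<1$, then $\mu_0=0$ because $|b_1|\ge\eta$, and $v_0$ is optimal. Otherwise, on $[\mu_0,\mu_0+\|b\|]$, the function $\|v_\mu\|^2$ decreases from at least $1$ to at most $1$, with Lipschitz constant at most $2\|b\|^2/\eta^3$. So $O(N)$ bisection steps find $\mu$ with $\|v_\mu\|\le1$ and $\mu(1-\|v_\mu\|^2)\le\eta$.

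\step{Step 2: Bisection on the value.}
By \eqref{eq:lip} with radius $0$, we have $f(c)\le\val(\cI,\beta)\le f(c)+\kappa^3$. For $\alpha$ in this interval, use a Cholesky factor of $V$ and Step 1 to find $\theta_\alpha$ that maximizes
\[
\|\theta\|^2-(\alpha-a^\top\theta)^2\quad\text{subject to}\quad r_\cI(\theta)\le\beta
\]
up to $\gamma^2/4$. If $\alpha\le\val(\cI,\beta)$, then by continuity some feasible $\theta$ has $f(\theta)=\alpha$, so this maximum is nonnegative. Then $\|\theta_\alpha\|+\gamma/2\ge|\alpha-a^\top\theta_\alpha|$, and hence $f(\theta_\alpha)\ge\alpha-\gamma/2$.

Each trial thus either produces a feasible point of value at least $\alpha-\gamma/2$, or certifies that $\alpha>\val(\cI,\beta)$. Start with the feasible point $c$. After $O(N)$ trials the bracketing interval has length at most $\gamma/2$, and the best point found is as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mm}]
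Let $X,Y\in\{0,1\}^{n\times n}$, $\sigma=n^{-4}$ and $\eta=n^{-8}$. Define the $3n\times3n$ matrices
\[
S_0=\diag(\sigma,2\sigma,\dots,n\sigma,1,\dots,1),\qquad
S=S_0-\eta\begin{pmatrix}0&Y^\top&0\\Y&0&X^\top\\0&X&0\end{pmatrix}.
\]
Then $\|S-S_0\|\le2n^{-7}$. Solve $P_S$ on the unit ball with $V_0=I+S$, $\beta_t=1$, $T=n$ and $\eps=n^{-38}$.

\step{Step 1: Each action is nearly an eigenvector of the current matrix.}
Let $\mu_t=\lambda_1(V_{t-1})$. By interlacing, $\lambda_1(V_0)\le\mu_t\le\lambda_n(V_0)$, so $\mu_t=1+O(n^{-3})$. The optimum of round $t$ is $\mu_t^{-1/2}$, so $\|x_t\|_{V_{t-1}^{-1}}\ge\mu_t^{-1/2}-\eps$. Hence
\[
\mu_t^{-1}(1-\|x_t\|^2)+x_t^\top(\mu_t^{-1}I-V_{t-1}^{-1})x_t\le3\eps .
\]
Both terms are nonnegative, and $\|V_{t-1}\|=O(n)$. It follows that $\|x_t\|^2=1-O(\eps)$ and $\|(V_{t-1}-\mu_tI)x_t\|\le\rho$ for all $t$, where $\rho=O(n\sqrt\eps)=O(n^{-18})$.

\step{Step 2: The actions are nearly orthogonal.}
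Let $c_{il}=x_i^\top x_l$. For $i<t$, subtract $x_t^\top(V_{i-1}-\mu_iI)x_i$ from $x_i^\top(V_{t-1}-\mu_tI)x_t$. This gives
\[
\Big|(c_{ii}+\mu_i-\mu_t)\,c_{it}+\sum_{i<l<t}c_{il}c_{lt}\Big|\le2\rho .
\]
If $|c_{il}|\le4\rho$ for all $i<l<t$, then $(3/4-4n\rho)\max_{i<t}|c_{it}|\le2\rho$, so $|c_{it}|\le4\rho$. By induction this bound holds for all $i<t\le n$. With $\lambda=\mu_t-1$, we obtain $\|(S-\lambda I)x_t\|\le\rho+4n\rho=O(n^{-17})$.

\step{Step 3: Reading the product.}
We have $\|(S_0-\lambda I)x_t\|=O(n^{-7})$. At most one diagonal entry of $S_0$ is at distance less than $\sigma/2$ from $\lambda$, and it is among the first $n$. Hence $x_t=\pm e_j+O(n^{-3})$ for some $j\le n$. By Step 2, each $j\le n$ occurs exactly once.

Split $x_t$ into blocks $x^{(1)},x^{(2)},x^{(3)}\in\R^n$. The last two block rows of $(S-\lambda I)x_t=O(n^{-17})$ give
\[
(1-\lambda)^2x^{(3)}=\eta^2X\big(Yx^{(1)}+X^\top x^{(3)}\big)+O(n^{-17}).
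\]
Since $\|X\|,\|Y\|\le n$ and $\lambda=O(n^{-3})$, we get $\eta^{-2}x^{(3)}=\pm XYe_j+O(1/n)$. The index $j$ and the sign are read from the coordinate of $x_t$ with the largest absolute value. Rounding each entry by binary search gives column $j$ of $XY$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omv}]
The matrix $Z=\left(\begin{smallmatrix}2nI&M\\M^\top&2nI\end{smallmatrix}\right)$ has spectrum in $[n,3n]$. Take $V_0=n^{20}Z^{-1}$, $\beta_t=n^{10}$ and $\eps=1$. For the $t$-th query, put $b_t=(u_t,v_t)$ and center the action ball at $n^3b_t$.

Each action has squared norm $O(n^7)$, so $V_0\preceq V_t\preceq(1+O(n^{-11}))V_0$ for $t\le n$. Since $\|b_t\|_Z=O(n)$, the optimum of round $t$ is
\[
\max_{\|x-n^3b_t\|\le1}\beta_t\|x\|_{V_{t-1}^{-1}}=n^3\|b_t\|_Z+O(\sqrt n).
\]
Therefore $n^{-6}(x_t^\top\theta_t)^2=2n\|b_t\|^2+2u_t^\top Mv_t+O(n^{-3/2})$, which determines the integer $u_t^\top Mv_t$.
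\end{proof}

\end{document}
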